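# The Highest Covariance Floor of a Random Forest: Reuse, Alignment, and Sharp Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

At fixed covariates, the variance of an infinite random forest equals the covariance of two of its trees, known as the covariance floor. We ask how high this floor can be when each tree sees a fraction $\rho$ of the observations. For class labels whose probabilities are all at least $\eta$, we show that the votes of two trees have correlation at most $\rho(1-\eta)/(1-\rho\eta)$ whenever $\rho\ge1/(2-\eta)$, whatever the signal and the splitting rule. This improves the classical bound $\rho$ and is attained in the limit by CART. For pure noise with values $\pm\sigma$, the highest floor tends to $\sigma^2\rho/(2-\rho)$ when $\rho=1/2$ or $\rho\ge2/3$, and observation reuse alone attains it. For $\rho<1/2$, partition alignment produces the higher floor $(2/\pi)\sigma^2\arcsin\rho$ with vanishing reuse. We determine the maximum to within 3% at every fraction. For Gaussian noise and sampling without replacement, the same constants apply with $\sigma^2$ replaced by $2\sigma^2\log n$. The floor of a CART forest is therefore not bounded by any multiple of the noise variance.

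## 1 Introduction

### 1.1 Known bounds and their limitations

Correlation between trees limits what a random forest gains from averaging (Breiman, 2001). O'Connell (2026) studies this limit conditionally on the covariates and names it the covariance floor $C_T(x)$. That work attributes the floor to two mechanisms. Trees can average the same outcomes (*observation reuse*), and they can choose similar partitions (*partition alignment*). It then considers the positivity and estimation of the floor. Chetverikov, Shaikh and Wilhelm (2026) bound the variance of deep CART forests away from zero when there is one covariate.

Less is known about upper bounds. The decomposition of Hoeffding (1948) and Efron and Stein (1981) shows that trees using a fraction $\rho$ of the data have correlation at most $\rho$. See Bühlmann and Yu (2002) and Su et al. (2026) for variance reduction by subsampling. This bound is sharp for sample means, but it makes no use of the fact that a tree returns a vote, or a value within the range of the outcomes.

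A sharper bound is available for weights that ignore the outcomes. Bavarian et al. (2016, Lemma 1.5) consider two parties who hold independent Bernoulli($\rho$) subsets and must each name an element of their own subset. The parties agree with probability at most $\rho/(2-\rho)$, the limiting value for the MinHash rule of Broder (1997). This controls reuse, but leaves open what outcome-dependent partitions can add. O'Connell (2026, Section 7.5) argues that the floor inherits the bound $\max_i\operatorname{Var}(Y_i\mid X)$ from fixed-weight averages, regardless of collinearity.

### 1.2 A worst-case perspective

We ask which covariate configuration gives the highest floor, and which mechanism produces it. Theorem 1 treats classification with an arbitrary signal. Theorem 2 treats symmetric pure noise. Both hold for arbitrary splitting rules, and Theorem 3 supplies extremal examples that use ordinary CART. The table shows the limiting highest floor for outcomes $\pm1$.

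| Sampling fraction | Classical bound | Attained by CART | New upper bound | Mechanism |
|---|---|---|---|---|
| $1/4$ | $0.25$ | $0.1608$ | $0.1612$ | alignment |
| $1/2$ | $0.5$ | $1/3$ | $1/3$ | either |
| bootstrap | $0.632$ | $0.4621$ | $0.4664$ | reuse |
| $4/5$ | $0.8$ | $2/3$ | $2/3$ | reuse |

The problem is a form of non-interactive correlation distillation in which both parties suffer erasures. In the usual version, one party sees the whole string (Yang, 2007; Ivanisvili and Xie, 2025; Kamath, Kumar and Manurangsi, 2026). Weinberger and Shayevitz (2018) show that reporting the first unerased bit is locally optimal in a related guessing problem. Our proofs couple several trees so that the inequalities of Bell (1964) and Braunstein and Caves (1990) apply. The cyclic coupling is modeled on the rotation argument of Kindler and O'Donnell (2012).

## 2 Forests at a Fixed Covariate Configuration

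### 2.1 The floor and the reuse term

Fix the covariates $X$ and a prediction point $x$. All probabilities are conditional on $X$, and the outcomes $Y_1,\dots,Y_n$ are independent. A tree draw $\theta$ is independent of $Y$ and includes an in-bag set $S$, with indicators $I_i=\mathbf 1\{i\in S\}$. The prediction $T_\theta=T_\theta(x)$ depends on $Y$ only through the in-bag outcomes. An empty sample gives the prediction $0$ in our examples.

For independent draws $\theta,\theta'$, put
$$
f_\infty=\mathbb E[T_\theta\mid Y],\qquad
C_T(x)=\operatorname{Cov}(T_\theta,T_{\theta'})=\operatorname{Var}(f_\infty).
$$
If $T_\theta=\sum_iW_i(\theta)Y_i$ is a leaf average, its *reuse term* is
$$
R(x)=\sum_i\operatorname{Var}(Y_i)\,\mathbb E[W_i(\theta)W_i(\theta')],
$$
the expression in O'Connell (2026, Section 4.2). It equals $C_T(x)$ when the weights do not depend on $Y$. We use the word alignment for the remainder $C_T(x)-R(x)$.

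Until Section 4.3, the $I_i$ are independent Bernoulli($\rho$) variables, with $0<\rho<1$. We write $t=1-\rho$. Given $Y$, let each tree name an index drawn according to its weights. The lemma of Bavarian et al. then gives
$$
R(x)\le\frac{\rho}{2-\rho}\max_i\operatorname{Var}(Y_i).\tag{1}
$$

### 2.2 Dependence between coupled trees

Suppose that each outcome takes finitely many values. A tree's *view* $Z$ has $Z_i=Y_i$ for $i\in S$ and a blank otherwise. Define $F(Z)=\mathbb E[T_\theta\mid S,Y]$.

The functions of $Z_i$ form the orthogonal sum of three spaces: the constants, the multiples of $I_i-\rho$, and the functions $I_ig(Y_i)$ with $\mathbb Eg(Y_i)=0$. Take tensor products over $i$. Let $a_{jk}\ge0$ be the squared norm of the part of $F$ having $j$ factors of the second kind and $k$ of the third. Then $a_{00}=(\mathbb EF)^2$ and $\sum a_{jk}=\mathbb EF^2$.

**Definition 1 (Coupled views).** Two views $Z,Z'$ form an $(r,\lambda)$-*pair* if the pairs $(Z_i,Z_i')$ are independent across $i$ and satisfy the following conditions.

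1. $\mathbb EI_i=\mathbb EI_i'=\rho$ and $\mathbb E[I_iI_i']=\rho r$.
2. Given $(I_i,I_i')$, each visible entry has the law of $Y_i$.
3. Given $I_i=I_i'=1$, we have $\mathbb E[g(Z_i')\mid Z_i]=\lambda g(Z_i)$ whenever $\mathbb Eg(Y_i)=0$.

**Lemma 1 (Spectral identity).** *For an $(r,\lambda)$-pair, with $0^0=1$,*
$$
\mathbb E[F(Z)F(Z')]=\sum_{j,k}a_{jk}\Big(\frac{r-\rho}{t}\Big)^j(r\lambda)^k.
$$

*Proof.* Definition 1 gives
$$
\mathbb E[I_i'-\rho\mid Z_i]=\frac{r-\rho}{t}(I_i-\rho),\qquad
\mathbb E[I_i'g(Z_i')\mid Z_i]=r\lambda\,I_ig(Z_i).
$$
Conditional expectation therefore acts as a scalar on each of the three spaces. Independence across $i$ multiplies these scalars. ∎

Two independent trees on the same data form a $(\rho,1)$-pair. Hence
$$
C_T(x)=H(\rho),\qquad H(z)=\sum_{k\ge1}a_{0k}z^k.\tag{2}
$$
In particular $C_T(x)\le\rho\operatorname{Var}(T_\theta)$, which is the classical bound.

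## 3 Dependence Between Classification Trees

### 3.1 A sharp correlation bound

**Theorem 1 (Highest floor for discrete outcomes).** *Suppose that every value in the support of every $Y_i$ has probability at least $\eta\in(0,1/2]$. Let $T_\theta\in[0,1]$ and $u=\mathbb ET_\theta$. If $\rho\ge1/(2-\eta)$, then*
$$
C_T(x)\le\frac{\rho(1-\eta)}{1-\rho\eta}\,u(1-u).\tag{3}
$$
*Equality holds for $T_\theta=I_1Y_1$ with $Y_1\sim\mathrm{Bernoulli}(\eta)$.*

For a vote $T_\theta\in\{0,1\}$ we have $u(1-u)=\operatorname{Var}(T_\theta)$, so (3) bounds the correlation between trees. The class probabilities may vary arbitrarily with $i$, subject to the lower bound $\eta$.

*Proof.* We construct three views, independently across $i$. Draw the inclusion pattern $(I_i^1,I_i^2,I_i^3)$ from the following distribution.

| Pattern | $000$ | $011$ | $110$ | $101$ | $111$ |
|---|---|---|---|---|---|
| Probability | $t^2$ | $\rho t$ | $\rho t$ | $\rho t$ | $\rho(\rho-t)$ |

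These numbers sum to one and are nonnegative because $\rho>1/2$. Each indicator has mean $\rho$, and each product of two has mean $\rho^2$.

Draw $Y_i$ from its law $P_i$, independently of the pattern. Every view that includes $i$ sees $Y_i$, with one exception. Under pattern $101$, the third view sees $\widetilde Y_i$, where
$$
\mathbb P(\widetilde Y_i=b\mid Y_i=a)=\frac{P_i(b)-\eta\mathbf 1\{a=b\}}{1-\eta}.
$$
This is a probability kernel because $P_i(a)\ge\eta$. It preserves $P_i$ and multiplies every centered function by $-\eta/(1-\eta)$.

Thus $(Z^1,Z^2)$ and $(Z^2,Z^3)$ are $(\rho,1)$-pairs. The views $(Z^1,Z^3)$ form a $(\rho,\tau/\rho)$-pair, where
$$
\tau=\rho-t-\frac{\eta t}{1-\eta}=\rho-\frac{t}{1-\eta}.
$$
The hypothesis on $\rho$ says exactly that $\tau\ge0$.

For $a,b,c\in[0,1]$,
$$
b-ab-bc+ac=b(1-a)(1-c)+(1-b)ac\ge0.
$$
Apply this to $F(Z^1),F(Z^2),F(Z^3)$ and take expectations. Lemma 1 yields
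$$
2H(\rho)-H(\tau)\le u(1-u).
$$
The polynomial $H$ has nonnegative coefficients and no constant term, so $H(\tau)\le(\tau/\rho)H(\rho)$. Since $2-\tau/\rho=(1-\rho\eta)/\{\rho(1-\eta)\}$, this proves (3).

For $T_\theta=I_1Y_1$ we have $u=\rho\eta$ and $C_T(x)=\rho^2\eta(1-\eta)$, which gives equality. ∎

**Remark 1 (The threshold is exact for fair labels).** Let $\eta=1/2$, let $Y_1,Y_2$ be fair signs, and take $T_\theta=\mathbf 1\{I_1Y_1+I_2Y_2>0\}$. Then $f_\infty$ takes the values $1-t^2,\rho t,\rho t,0$ with equal probability. Direct calculation gives
$$
C_T(x)-\frac{\rho}{2-\rho}u(1-u)=\frac{\rho^3t(3t-1)}{8(1+t)}.
$$
For fair labels, (3) therefore holds for all rules if and only if $\rho\ge2/3$.

### 3.2 A conservative estimate from the fitted forest

Let $\widehat\sigma^2_{T,\theta}$ be the sample variance of the $B\ge2$ tree predictions in one forest.

**Corollary 1 (Smallest conservative multiplier).** *Under the hypotheses of Theorem 1, if $T_\theta\in\{0,1\}$, then*
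$$
C_T(x)\le(1-\eta)\frac{\rho}{1-\rho}\,\mathbb E\,\widehat\sigma^2_{T,\theta}.
$$
*No smaller multiplier is valid for all such forests.*

*Proof.* We have $\mathbb E\widehat\sigma^2_{T,\theta}=\mathbb E[f_\infty(1-f_\infty)]=u(1-u)-C_T(x)$. The claim is a rearrangement of (3), with the same equality case. ∎

This estimate is conservative in expectation and requires no synthetic outcomes or refitting. The classical bound gives the multiplier $\rho/(1-\rho)$.

## 4 The Floor Under Symmetric Noise

### 4.1 An upper bound at every sampling fraction

**Assumption 1 (Symmetry).** Each $Y_i$ is symmetric about zero and has finite variance. With $M=\max_i|Y_i|$, the tree satisfies $|T_\theta|\le M$, and replacing $Y$ by $-Y$ replaces $T_\theta$ by $-T_\theta$.

Squared-error CART meets the conditions on the tree for every candidate-set size, node size and depth limit, provided ties are broken without reference to the outcomes. A constant mean may be added to $Y$ when the sample is nonempty, since CART is shift equivariant.

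Define
$$
L(\rho)=\begin{cases}\dfrac2\pi\arcsin\rho,&\rho\le\frac12,\\[2mm]\dfrac{\rho}{2-\rho},&\rho\ge\frac12,\end{cases}
\qquad
U(\rho)=\begin{cases}
\dfrac{2\rho}{\pi}+\dfrac{\rho^3}{8},&\rho<\frac13,\\[2mm]
\dfrac{2\rho}{3},&\frac13\le\rho\le\frac12,\\[2mm]
\dfrac{\rho}{2-\rho}\Big\{1+2\big(\rho-\tfrac12\big)\big(\tfrac23-\rho\big)\Big\},&\frac12\le\rho\le\frac23,\\[2mm]
\dfrac{\rho}{2-\rho},&\rho\ge\frac23.
\end{cases}
$$

**Theorem 2 (Highest floor under symmetric noise).** *Under Assumption 1, for every $n$, $X$ and $x$,*
$$
C_T(x)\le U(\rho)\,\mathbb EM^2.
$$

The proof is in Appendix A.1. Section 5 shows that CART attains $L(\rho)$.

The two functions coincide at $\rho=1/2$ and on $[2/3,1)$, and $U/L\to1$ as $\rho\to0$. On the first three ranges in the definition of $U$, the ratio $U/L$ is at most
$$
1+\frac{\pi}{144},\qquad \frac{\pi}{9\arcsin(1/3)},\qquad 1+\frac1{72},
$$
respectively. Hence $U<1.03L$ everywhere.

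### 4.2 Half-sampling

At $\rho=1/2$ the bound extends from the variance to every convex loss.

**Proposition 1 (Uniform domination).** *Under Assumption 1 with $\rho=1/2$, every convex function $\Phi$ on $\mathbb R$ satisfies*
$$
\mathbb E\,\Phi(f_\infty/M)\le\frac12\int_{-1}^1\Phi(z)\,dz,
$$
*where $0/0=0$.*

The proof in Appendix A.2 identifies $f_\infty/M$ with the score of a tournament and uses the counting argument of Landau (1953). Taking the sign of a generic weighted sum gives a transitive tournament, whose scores are evenly spaced. This is the phenomenon behind the typical value theorem of Hartigan (1969). It explains why the two branches of $L$ meet at $\rho=1/2$ with value $1/3$.

### 4.3 Fixed-size subsampling and the bootstrap

Call a sequence of resampling schemes *regular with fraction $\rho$* if $S$ is uniform given its size and $|S|/n\to\rho$ in probability. Bernoulli sampling and fixed-size subsampling are regular. So is the bootstrap, with $\rho=1-e^{-1}$ and the multiplicities included in $\theta$.

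**Proposition 2 (Transfer).** *For a regular scheme, Theorem 1's inequality holds with an additive $o(1)$ term, and Theorem 2 holds with $U(\rho)+o(1)$ in place of $U(\rho)$. The errors are uniform over the admissible designs, outcome laws and tree rules.*

The proof is in Appendix A.3. For the bootstrap, the condition of Theorem 1 is $\eta\le(e-2)/(e-1)=0.418\ldots$.

## 5 Designs That Attain the Bounds

### 5.1 Extremal CART forests

In the examples, CART uses squared error, midpoint thresholds and all $p$ covariates as candidates. It splits until each node is pure or has identical covariate rows. For binary labels this is also the Gini rule. We use three designs.

- The **ordered design** has $X_i=i$. Repeating this column gives a perfectly collinear design with the same predictions.
- The **one-hot design** has $p=n$ and $X_i=e_i$, the standard basis vectors.
- The **anchored design** has $p=n-K$. It has $K$ anchor rows equal to $(3,\dots,3)$, and its other rows are the standard basis vectors.

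Write $\mathbf 1=(1,\dots,1)$.

**Theorem 3 (Attainment by CART).** *Use Bernoulli sampling or fixed-size sampling without replacement, with fraction $\rho$. Let the outcomes be i.i.d. and let $n\to\infty$.*

*(a) For the ordered design, $x=0$ and outcome variance $\sigma^2$, we have $C_T(x)\to\sigma^2\rho/(2-\rho)$.*

*(b) For the one-hot design, $x=e_1$ and Bernoulli($\eta$) outcomes with $0<\eta<1/2$,*
$$
\frac{C_T(x)}{u(1-u)}\to\frac{\rho(1-\eta)}{1-\rho\eta}.
$$

*(c) For the one-hot design, $x=0$ and outcomes $\pm\sigma$ with equal probability,*
$$
C_T(x)\to\frac{2\sigma^2}{\pi}\arcsin\rho,\qquad R(x)\to0.
$$

*(d) For the one-hot design, $x=\mathbf 1$ and $N(0,\sigma^2)$ outcomes,*
$$
\frac{C_T(x)}{2\sigma^2\log n}\to\frac{\rho}{2-\rho}.
$$

*(e) For the anchored design, $x=\mathbf 1$ and $N(0,\sigma^2)$ outcomes,*
$$
\liminf_{K\to\infty}\ \liminf_{n\to\infty}\frac{C_T(x)}{2\sigma^2\log n}\ge\frac2\pi\arcsin\rho.
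$$

*Parts (a) and (b) also hold for the bootstrap.*

The proof is in Appendix A.4. Part (a) is the familiar calculation for the bagged nearest neighbor (Biau, Cérou and Guyader, 2010), whose weights do not depend on the outcomes. Parts (a) and (b) show that CART attains the constant in Theorem 1 for every $\eta\le1/2$.

Let $C_n^*$ be the supremum of $C_T(x)$ for CART over $p$, $X$, $x$, the candidate-set size, the node size and the depth limit.

**Corollary 2 (The highest CART floor).** *Put $D_n=\sigma^2$ for fair $\pm\sigma$ outcomes and $D_n=2\sigma^2\log n$ for $N(0,\sigma^2)$ outcomes. Under Bernoulli or fixed-size sampling without replacement,*
$$
L(\rho)\le\liminf_n\frac{C_n^*}{D_n}\le\limsup_n\frac{C_n^*}{D_n}\le U(\rho).
$$
*In particular,*
$$
C_n^*\sim\frac{\rho}{2-\rho}\,D_n\qquad\text{if }\rho=\tfrac12\text{ or }\rho\ge\tfrac23.
$$
*For $\pm\sigma$ outcomes, the inequalities also hold for the bootstrap.*

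*Proof.* In both cases $\mathbb EM^2\sim D_n$. Combine Theorem 2, Proposition 2 and Theorem 3. ∎

### 5.2 Reuse, alignment, and collinearity

**Remark 2 (Which mechanism is stronger).** Consider $\pm\sigma$ outcomes. At $\rho=1/2$ and for $\rho\ge2/3$, no rule satisfying Assumption 1 can exceed the reuse bound (1).

For $\rho<1/2$, alignment does exceed it. Indeed, $(2-\rho)\arcsin(\rho)/\rho$ decreases from $2$ to $\pi/2$ on $(0,1/2]$. The floor in part (c) is therefore larger than (1), by a factor tending to $4/\pi$ as $\rho\to0$. That example describes prediction at an unseen level of a one-hot coded factor. The trees reuse almost no weight, but they tend to agree on which class to leave in the final node.

**Remark 3 (The floor can exceed the noise variance).** Parts (d) and (e) show that the fixed-weight bound $C_T(x)\le\max_i\operatorname{Var}(Y_i)$ fails for CART by an unbounded factor. In part (e), the prediction point lies in the convex hull of the rows. The sample correlation of any two columns tends to $9K/(9K+1)$, so the design is also nearly collinear. The fixed-weight argument fails because conditioning on a fitted partition changes the law of the outcomes.

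## 6 Discussion

For classification with $\rho\ge1/(2-\eta)$, no voting rule makes trees more correlated than a rule that reads a single outcome. Under pure noise, alignment can nevertheless produce the entire floor, and below half-sampling it exceeds anything that reuse can produce. With Gaussian noise, selection of extreme outcomes multiplies the worst case by $2\log n$.

**Other procedures.** The upper bounds use no property of recursive partitioning. They apply to honest forests and to other subsampled learners that meet the stated assumptions. Theorem 1 also settles two-sided correlation distillation for $\rho\ge2/3$. If two parties see independent erasures of the same fair bits and each outputs an unbiased sign, then (3) and Cauchy–Schwarz bound their correlation by $\rho/(2-\rho)$. Reporting the first visible bit attains this value in the limit.

**What remains open.** We have not determined the exact constant in Corollary 2 on $(0,1/2)\cup(1/2,2/3)$, and we conjecture that it is $L(\rho)$. This range includes the bootstrap, where the gap for $\pm\sigma$ outcomes is below 1%. The Gaussian lower bounds are proved only for sampling without replacement, and they use about $n$ covariates. The highest Gaussian floor in a fixed dimension is a separate question.

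## 7 Conclusion

We have found the largest correlation between classification votes for $\rho\ge1/(2-\eta)$. We have also found the highest pure-noise floor of CART, asymptotically, for $\rho=1/2$ and $\rho\ge2/3$, and to within 3% at every other fraction. Reuse suffices to attain the maximum for $\pm\sigma$ outcomes at large fractions, while alignment is stronger at small ones. For Gaussian outcomes, the worst-case floor has order $\sigma^2\log n$.

## Appendix A Proofs

### A.1 Proof of Theorem 2

**Step 1: Reduction to signs.** Condition on $|Y_1|,\dots,|Y_n|$, and ignore the trivial case $M=0$. Write $Y_i=|Y_i|\varepsilon_i$, with independent fair signs $\varepsilon_i$. Encode the view as $Z_i=I_i\varepsilon_i$ and divide $F$ by $M$. Then
$$
F:\{-1,0,1\}^n\to[-1,1],\qquad F(-z)=-F(z).
$$
The conditional mean of $f_\infty$ is zero, and $a_{jk}=0$ for even $k$. By (2), it suffices to show that
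$$
V:=\sum_{k\text{ odd}}a_{0k}\rho^k\le U(\rho).
$$
For $\rho\ge2/3$, this is Theorem 1 applied to $(1+F)/2$, with $\eta=u=1/2$. Assume from now on that $\rho<2/3$.

**Step 2: A cyclic coupling.** Put
$$
\psi(r)=\sum_{j,k}a_{jk}\Big(\frac{r-\rho}{t}\Big)^jr^k.
$$
For $\ell\in\{3,4\}$, construct views $Z^0,\dots,Z^\ell$ independently across coordinates. With probability $1-\rho\ell/(\ell-1)$, the coordinate is zero in all views. Otherwise, read $\ell+1$ consecutive terms, starting at a uniform position, from the periodic sequence with period
$$
(\underbrace{1,\dots,1}_{\ell-1},\,0,\,\underbrace{-1,\dots,-1}_{\ell-1},\,0).
$$
Then $Z^\ell=-Z^0$. Each entry is nonzero with probability $\rho$. Two consecutive entries are both nonzero with probability $\rho(\ell-2)/(\ell-1)$, and in that case they agree. Signs are fair given the inclusion pattern. Consecutive views therefore form an $\big((\ell-2)/(\ell-1),1\big)$-pair.

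If $b_0,\dots,b_\ell\in[-1,1]$ and $b_\ell=-b_0$, then
$$
\sum_{h=1}^{\ell}b_{h-1}b_h\le\ell-2.
$$
Indeed, the sum is affine in each of $b_0,\dots,b_{\ell-1}$, and a sequence of signs with opposite endpoints must change sign. Taking $b_h=F(Z^h)$ and applying Lemma 1 gives
$$
\psi(1/2)\le1/3,\qquad\psi(2/3)\le1/2.\tag{4}
$$

**Step 3: The range $\rho\le1/2$.** Every term of $\psi(1/2)$ is nonnegative, so (4) implies $\sum_ka_{0k}2^{-k}\le1/3$. Writing $\rho^k=2^{-k}(2\rho)^k$ yields $V\le2\rho/3$. Separating the term $k=1$ also yields
$$
V\le\rho a_{01}+8\rho^3\Big(\frac13-\frac{a_{01}}2\Big).\tag{5}
$$

Suppose that $\rho\le1/3$. We bound $a_{01}$ using the Fourier method of Haagerup (1981). The function $s-3\sin s/(2+\cos s)$ vanishes at zero and has derivative $(1-\cos s)^2/(2+\cos s)^2\ge0$. Thus $\sin s/(2+\cos s)\le s/3$ for $s\ge0$. Integration gives
$$
\log\frac{2+\cos s}{3}\ge-\frac{s^2}{6}.
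$$
The map $\rho\mapsto\log(1-\rho+\rho\cos s)$ is concave and vanishes at zero. It follows that
$$
\mathbb Ee^{isZ_j}=1-\rho+\rho\cos s\ge e^{-\rho s^2/2}.
$$

Let $c_j=\mathbb E[F(Z)Z_j]$ and $\xi=\sum_jc_jZ_j$. Then
$$
\|c\|^2=\mathbb E[F\xi]\le\mathbb E|\xi|
=\frac2\pi\int_0^\infty\frac{1-\mathbb E\cos(s\xi)}{s^2}\,ds
\le\frac2\pi\int_0^\infty\frac{1-e^{-\rho\|c\|^2s^2/2}}{s^2}\,ds
=\sqrt{\frac{2\rho}{\pi}}\,\|c\|.
$$
Hence $a_{01}=\|c\|^2/\rho\le2/\pi$. The right side of (5) increases with $a_{01}$, and $8(1/3-1/\pi)<1/8$. Therefore $V\le2\rho/\pi+\rho^3/8$.

**Step 4: The range $1/2<\rho<2/3$.** Since only $k\ge1$ occurs,
$$
G(s)=\sum_{j,k}a_{jk}s^j(\rho+ts)^{k-1}=\sum_hg_hs^h
$$
is a polynomial with nonnegative coefficients. It satisfies $V=\rho g_0$ and $\sum_hg_h=\mathbb EF^2\le1$.

Set $a=\rho-1/2$, $b=2/3-\rho$, $\alpha=a/t$ and $\beta=b/t$. Note that $\alpha\le1/2$. By (4), $G(-\alpha)\le2/3$ and $G(\beta)\le3/4$. Consequently,
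$$
\frac{\beta G(-\alpha)+\alpha G(\beta)}{\alpha+\beta}
\le\frac5{12}+\frac\rho2=\frac{1+ab/2}{2-\rho}.
$$
On the left, $g_0$ has coefficient one. For $h\ge1$, the coefficient of $g_h$ is
$$
\frac{\alpha\beta}{\alpha+\beta}\big\{\beta^{h-1}+(-1)^h\alpha^{h-1}\big\}.
$$
This is zero for $h=1$ and nonnegative for even $h$. For odd $h\ge3$, it is at least $-\alpha^2\beta\ge-\alpha\beta/2$. Thus
$$
g_0\le\frac{1+ab/2}{2-\rho}+\frac{\alpha\beta}{2}(1-g_0).
$$
If $g_0\le1/(2-\rho)$, the required bound already holds. Otherwise $1-g_0<t/(2-\rho)$, and $t\ge1/3$ gives
$$
(2-\rho)g_0\le1+\frac{ab}{2}+\frac{ab}{2t}\le1+2ab.
$$
This proves $V\le U(\rho)$. ∎

### A.2 Proof of Proposition 1

Use the reduction in Step 1 above, and let $\varepsilon'$ be an independent copy of $\varepsilon$. Given $\varepsilon$, the vector $(\varepsilon-\varepsilon')/2$ has the law of the view at $\rho=1/2$. Hence
$$
f:=f_\infty/M=\mathbb E[\Gamma(\varepsilon,\varepsilon')\mid\varepsilon],\qquad
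\Gamma(\varepsilon,\varepsilon')=F\big((\varepsilon-\varepsilon')/2\big).
$$
The kernel $\Gamma$ is antisymmetric and bounded by one. For a set $A$ of sign vectors with probability $\alpha$, its integral over $A\times A$ vanishes. Therefore $\mathbb E[f\mathbf 1_A]\le\alpha(1-\alpha)$.

Take $A=\{f>z\}$ with $z\in[-1,1]$. Then
$$
\mathbb E(f-z)_+\le\alpha(1-\alpha-z)\le\frac{(1-z)^2}{4}.
$$
The last expression is the corresponding expectation for the uniform law on $[-1,1]$. Both laws have mean zero, so these inequalities give domination in convex order. Finally, average over the magnitudes. ∎

### A.3 Proof of Proposition 2

Fix $\rho'\in(\rho,1)$. Draw a Bernoulli($\rho'$) set $S'$ and an independent integer $m$ with the law of $|S|$. If $m\le|S'|$, choose a uniform $m$-subset of $S'$ and grow the original tree on it, drawing the rest of $\theta$ from its conditional law. Otherwise return zero.

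This defines a Bernoulli($\rho'$) procedure that satisfies the same range and symmetry assumptions. Given $m$ and success, its subsample is a uniform $m$-subset of $\{1,\dots,n\}$. It can therefore be coupled to the original tree so that the two agree outside an event independent of $Y$, of probability
$$
\delta_n=\mathbb P(m>|S'|)\to0.
$$
The infinite forests differ by at most $\delta_n$ in the setting of Theorem 1, and by at most $\delta_nM$ in that of Theorem 2. Apply those theorems at $\rho'$, let $n\to\infty$, and then let $\rho'\downarrow\rho$. Both constants are right-continuous in $\rho$. ∎

### A.4 Proof of Theorem 3

For each scheme, any fixed number of inclusion indicators converge jointly to independent Bernoulli($\rho$) variables. Independent in-bag sets satisfy $|S\cap S'|/n\to\rho^2$ in probability.

Count observations with their multiplicities. In a node of size $m$ and mean $\bar Y$, splitting off a part $D$ of size $d$ reduces the sum of squares by
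$$
\frac{m}{d(m-d)}\Big\{\sum_{i\in D}(Y_i-\bar Y)\Big\}^2.\tag{6}
$$
In the one-hot design, a split on column $j$ separates observation $j$ from the rest, which we call the *main node*. The point $x$ follows observation $j$ exactly when $x_j>1/2$.

**Part (a).** The point $x$ always goes left. Its leaf is pure and contains the smallest in-bag index, so $T_\theta=Y_{\min S}$. Hence
$$
C_T(x)=\sigma^2\sum_i\mathbb P(\min S=i)^2
\to\sigma^2\sum_{i\ge1}\rho^2t^{2(i-1)}=\frac{\sigma^2\rho}{2-\rho}.
$$

**Part (b).** Let $N_y(k)$ be the total multiplicity of in-bag observations having label $y$ and multiplicity at most $k$. Let $Q$ be Bernoulli($\rho$) for subsampling and Poisson(1) for the bootstrap. For each $k\le\infty$,
$$
N_y(k)/n\to\mathbb P(Y_1=y)\,\mathbb E[Q\mathbf 1\{Q\le k\}]
$$
in probability. Monotonicity makes the convergence uniform in $k$. Thus, with probability tending to one, $N_1(k)<N_0(k)$ for every $k\ge1$. Work on this event.

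Suppose the main node contains a label one, and let $k$ be the largest multiplicity among its ones. We claim that it contains every in-bag zero of multiplicity at most $k$. This is true at the root. Whenever it is true, the node mean is below $1/2$. By (6), a one of multiplicity $k$ then has strictly larger gain than any of those zeros. None of them is removed, and $k$ cannot increase, so the claim persists.

The main node therefore remains impure until all its ones have been split off. It follows that $T_\theta(e_1)=I_1Y_1$ on this event. Bounded convergence gives $u\to\rho\eta$ and $C_T(x)\to\rho^2\eta(1-\eta)$.

**Part (c).** The point $x=0$ stays in the main node. Suppose that $\sum_{i\in S}Y_i\ne0$, an event of probability tending to one. By (6), each split removes a member of the minority class. The final node is the whole majority class, and
$$
T_\theta=\sigma\operatorname{sgn}\sum_{i\in S}Y_i.
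$$
The standardized sums over $S$ and $S'$ converge to a normal pair with correlation $\rho$. Their signs have correlation $(2/\pi)\arcsin\rho$ by Sheppard's formula, which gives the floor. The leaf has at least $|S|/2$ observations on the same event, so $R(x)\le\sigma^2\mathbb E\max_iW_i(\theta)\to0$.

**Gaussian extremes.** Put $b_n=\sigma\sqrt{2\log n}$. We use the following standard facts about $m\to\infty$ independent $N(0,\sigma^2)$ variables (Leadbetter, Lindgren and Rootzén, 1983).

- The maximum divided by $b_m$ tends to one in probability.
- The sum of the maximum and minimum tends to zero in probability.
- The gap between the two largest absolute values, multiplied by $\sqrt{\log m}$, converges in law to a strictly positive variable.

The Gaussian tail bound also gives $\mathbb EM^4=O(b_n^4)$. Thus $T_\theta T_{\theta'}/b_n^2$ is uniformly integrable. By symmetry, $C_T(x)=\mathbb E[T_\theta T_{\theta'}]$.

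**Part (d).** The root isolates the in-bag index maximizing $|Y_j-\bar Y|$, and $x=\mathbf 1$ follows it. Let $J$ be the in-bag index maximizing $|Y_j|$. Since $\bar Y=O_P(n^{-1/2})$, the gap estimate shows that these indices coincide with probability tending to one. Hence
$$
T_\theta/b_n-\operatorname{sgn}Y_J\to0
$$
in probability. The signs are independent of the magnitudes and of the subsamples. For two trees,
$$
\mathbb E[\operatorname{sgn}Y_J\operatorname{sgn}Y_{J'}]
=\mathbb P(J=J')
=\mathbb E\frac{|S\cap S'|}{|S\cup S'|}\to\frac{\rho}{2-\rho},
$$
where empty samples contribute zero. Uniform integrability gives the result.

**Part (e).** Fix $K$. Let $A$ be the set of in-bag anchors, and put $\Sigma=\sum_{i\in A}Y_i$. Suppose first that $A\ne\emptyset$.

A root split separates either $A$ or $A\cup\{j\}$ from the rest, where $j$ is an in-bag non-anchor. By (6), the first choice has gain $O_P(1)$. The best choice of the second kind has gain tending to infinity, and it maximizes
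$$
\big|Y_j+\Sigma-(|A|+1)\bar Y\big|.
$$
Let $Y_{\max}$ and $Y_{\min}$ be the extreme in-bag non-anchor outcomes. The maximizer is $Y_{\max}$ if
$$
Y_{\max}+Y_{\min}+2\Sigma-2(|A|+1)\bar Y>0,
$$
and $Y_{\min}$ if this expression is negative. The expression equals $2\Sigma+o_P(1)$, and $\Sigma$ is a nondegenerate normal variable given $A$.

The chosen threshold is $1/2$, so $x$ enters $A\cup\{j\}$. Every available split of this child separates $j$ from the anchors, at threshold $3/2$ or $2$. Either threshold sends $x$ with $j$. Therefore $T_\theta/b_n-\operatorname{sgn}\Sigma\to0$ in probability on $\{A\ne\emptyset\}$.

The probability that either of two trees has no anchor is at most $2t^K+o(1)$. On that event, use $|T_\theta T_{\theta'}|\le M^2$ and $M^2/b_n^2\to1$ in $L^1$. We obtain
$$
\liminf_n\frac{C_T(x)}{b_n^2}\ge\mathbb E[\operatorname{sgn}\Sigma\operatorname{sgn}\Sigma']-2t^K,
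$$
where the two sums use independent Bernoulli($\rho$) subsets of the same $K$ anchors. As $K\to\infty$, their conditional correlation tends to $\rho$. Sheppard's formula shows that the right side tends to $(2/\pi)\arcsin\rho$. ∎
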